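# Product Inequalities for the Comparison of Regular Splittings of Matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** Csordas and Varga compared two regular splittings $A=M_1-N_1=M_2-N_2$ by an inequality between powers of $A^{-1}N_1$ and $A^{-1}N_2$. We replace the powers by arbitrary products. We allow finite systems of inequalities in which both sides have equally many factors and the smaller side has more factors $A^{-1}N_1$; for a single inequality this restriction loses nothing. We determine exactly which such systems imply the comparison for matrices of all orders, both when $A^{-1}\ge0$ and when $A^{-1}>0$, $N_2\ne0$. The criterion is decidable. Conversely, for fixed $A$ with $A^{-1}>0$, a ratio $e^\varepsilon>1$ between the spectral radii of $A^{-1}N_2$ and $A^{-1}N_1$ is detected by products of length $O(\log(1/\varepsilon))$ as $\varepsilon\to0$. This order is best possible among these systems, whereas powers can require length of order $1/\varepsilon$.

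*Subject Classification.* 65F10; 15B48, 68Q42.

## § 1. Introduction

Comparison theorems for regular splittings deduce, from an entrywise matrix inequality, that one iterative method converges at least as fast as another. Many sufficient inequalities are known. The aim of this paper is to find all of them within a large class (Theorems 1 and 2), and to show that some members of this class need far fewer factors than the inequality of Csordas and Varga [4] (Theorem 4 and Proposition 5).

This section recalls the earlier work. The new results and several examples are in § 2, and the proofs are in § 3.

All matrices are real, and inequalities between them are entrywise; $C>0$ means that every entry is positive. A splitting $A=M-N$ is *regular* if $M$ is nonsingular, $M^{-1}\ge0$ and $N\ge0$. The spectral radius $\rho(M^{-1}N)$ is the convergence factor of the associated iteration.

**Theorem A** (Varga [16]). *If $A=M-N$ is regular and $A^{-1}\ge0$, then*
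$$\rho(M^{-1}N)=\frac{\rho(A^{-1}N)}{1+\rho(A^{-1}N)}<1.$$

For two regular splittings $A=M_1-N_1=M_2-N_2$ with $A^{-1}\ge0$, we write
$$B:=A^{-1},\qquad X:=BN_1,\qquad Y:=BN_2,\qquad \rho_i:=\rho(M_i^{-1}N_i).$$
By Theorem A, the numbers $\rho_1,\rho_2$ are ordered in the same way as $\rho(X),\rho(Y)$. We use this without further mention. The next two results contain the comparison theorems of Varga and of Woźnicki, whose hypotheses are $N_1\le N_2$ and $M_2^{-1}\le M_1^{-1}$, respectively.

**Theorem B** ([4, Theorem 2]). *If $B\ge0$ and $X^jB\le Y^jB$ for some $j\ge1$, then $\rho_1\le\rho_2$.*

**Theorem C** ([4, Theorem 4]). *Let $B>0$. If $X^jB<Y^jB$ for some $j\ge1$, then $\rho_1<\rho_2$. If $\rho_1<\rho_2$, then $X^jB<Y^jB$ for all large $j$.*

Miller and Neumann [13] connected these theorems with work of Beauwens [1]. Hypotheses comparing a mixed product such as $X^iY^j$ with a pure power belong to this line of work; see also Song [15] and the survey [17]. Other extensions concern weaker kinds of splittings and general cones [5, 12], and strict inequality [6]. To our knowledge, it has not been determined which inequalities between products of $X$ and $Y$ give a comparison theorem. (Garbe and Wei [7] classify matrix words with respect to different properties, namely spectral and trace positivity.)

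## § 2. Statements of New Results

Let $w$ be a word in the letters $a,b$. Its length is $|w|$, and $|w|_a$, $|w|_b$ count its letters of each kind. Let $w(X,Y)$ be the product obtained by writing $X$ for $a$ and $Y$ for $b$, the empty word giving $I$. Put
$$G(w):=w(X,Y)\,B .$$

A *test* is a finite nonempty set $\mathcal T$ of pairs of words $(u,v)$ such that
$$|u|=|v|,\qquad |u|_a>|v|_a. \tag{2.1}$$
Its *length* is the largest $|u|$. Two splittings *pass* $\mathcal T$ if
$$G(u)\le G(v)\qquad\text{for all }(u,v)\in\mathcal T, \tag{2.2}$$
and they pass *strictly* if (2.2) holds with $<$ in place of $\le$.

Write $s\Rightarrow t$ if $t$ is obtained from $s$ by zero or more *substitutions* $puq\to pvq$ with $(u,v)\in\mathcal T$. For nonempty words $s,t$ of equal length, a *link* from $s$ to $t$ is a word $w$, possibly empty, with
$$sw\Rightarrow wt\qquad\text{or}\qquad ws\Rightarrow tw. \tag{2.3}$$
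A *chain* is a sequence $a^d=s_0,s_1,\dots,s_r=b^d$, where $d\ge1$, with a link from each $s_{i-1}$ to $s_i$. Links and chains depend only on $\mathcal T$.

Our first result extends Theorem B as far as is possible among tests.

**Theorem 1.** *For a test $\mathcal T$, the following are equivalent:*

i) *for every $A$ with $A^{-1}\ge0$, of any order, any two regular splittings which pass $\mathcal T$ satisfy $\rho_1\le\rho_2$;*

ii) *$\mathcal T$ has a chain, and $u$ is a power of $a$ for at least one $(u,v)\in\mathcal T$.*

When $A^{-1}>0$, the chain alone decides, and its size can be bounded.

**Theorem 2.** *Let $\mathcal T$ be a test of length $m$ with $h$ pairs, and put $k:=m^2(hm)^{m-1}$. The following are equivalent:*

i) *for every $A$ with $A^{-1}>0$, any two regular splittings with $N_2\ne0$ which pass $\mathcal T$ satisfy $\rho_1\le\rho_2$;*

ii) *for every $A$ with $A^{-1}>0$, any two regular splittings which pass $\mathcal T$ strictly satisfy $\rho_1<\rho_2$;*

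iii) *$\mathcal T$ has a chain;*

iv) *$\mathcal T$ has a chain with $d\le k$ and with at most $m$ links, each of length at most $(m-1)d$.*

*If these conditions fail, then some Stieltjes matrix of order $2^{k-1}$ with positive inverse has two regular splittings which pass $\mathcal T$ strictly and satisfy $\rho_1>\rho_2$.*

Condition iv) can be checked by a finite search, so the properties in both theorems are decidable. The test $\{(a^j,b^j)\}$ has a chain with one empty link, which gives Theorem B and the first assertion of Theorem C. The main work in the proofs is to show that a chain is necessary.

For systems, (2.1) is a restriction on the class considered. For a single inequality it is forced, as the next result shows. Consider the pairs
$$(a^{i+j},\,a^ib^j),\qquad (a^{i+j},\,b^ja^i), \tag{2.4}$$
$$(a^jb^i,\,b^{i+j}),\qquad (b^ia^j,\,b^{i+j}), \tag{2.5}$$
where $i\ge0$ and $j\ge1$. They are of the mixed type mentioned in § 1, and we claim no novelty for their sufficiency.

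**Corollary 3.** *Let $u,v$ be arbitrary words.*

i) *The inequality $G(u)\le G(v)$ implies $\rho_1\le\rho_2$ for all regular splittings with $A^{-1}\ge0$ if and only if $(u,v)$ is one of the pairs* (2.4).

ii) *It does so for all regular splittings with $A^{-1}>0$ and $N_2\ne0$ if and only if* (2.1) *holds and $\{(u,v)\}$ has a chain. When $u$ or $v$ is a power of one letter, this happens exactly for the pairs* (2.4) *and* (2.5).

Many other tests have chains. For every word $w$ and every $j\ge1$, the pair $(a^jw,wb^j)$ has a chain with the single link $w$. A less obvious example is $(aab,bba)$, for which
$$aa\cdot b\Rightarrow b\cdot ba,\qquad aa\cdot ba\Rightarrow bb\cdot aa.$$
Thus $b$ is a link from $aa$ to $ba$, and $aa$ is a link from $ba$ to $bb$. Consequently, if $B>0$ and $N_2\neq0$, then
$$X^2YB\le Y^2XB\quad\text{implies}\quad\rho_1\le\rho_2.$$

Inequalities which are insufficient separately may be sufficient together. The test $\{(aaa,aba),(bab,bbb)\}$ has the chain $aa,ba,bb$, with links $a$ and $b$. Hence, assuming only $B\ge0$,
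$$X^3B\le XYXB\quad\text{and}\quad YXYB\le Y^3B\quad\text{imply}\quad\rho_1\le\rho_2.$$
By Corollary 3, neither inequality suffices alone, even if $B>0$ and $N_2\ne0$.

Theorem 1 uses regularity in an essential way. The test $\{(aaa,aba),(aabb,bbbb)\}$ satisfies its condition ii). Yet the nonnegative matrices
$$B=I,\qquad X=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad Y=\begin{bmatrix}0&4\\0&0\end{bmatrix},$$
which do not come from regular splittings, satisfy (2.2) and $\rho(X)>\rho(Y)$.

We turn to the converse part of Theorem C. For $B=[b_{ij}]>0$, set
$$\Delta:=\max_{i,j,p,q}\log\frac{b_{ip}b_{jq}}{b_{iq}b_{jp}},\qquad \sigma:=\tanh(\Delta/4)<1 .$$

**Theorem 4.** *Let two regular splittings be given, with $A^{-1}>0$ and $N_1\ne0$. Then $\rho_1<\rho_2$ if and only if*
$$X^{j+1}Y^jB<X^jY^{j+1}B \tag{2.6}$$
*for some $j\ge0$. If* (2.6) *holds for one $j$, it holds for all larger $j$. If $\rho(Y)=e^{\varepsilon}\rho(X)$ with $\varepsilon>0$, it holds whenever $2\Delta\sigma^j<\varepsilon$.*

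Thus $O(\log(1/\varepsilon))$ factors suffice as $\varepsilon\to0$, with a constant depending only on $\Delta$. To compare this with other tests, take
$$A=\tfrac13\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad N_1=\begin{bmatrix}6&0\\0&6\end{bmatrix},\qquad N_2=e^\varepsilon\begin{bmatrix}8&0\\0&3\end{bmatrix}. \tag{2.7}$$
The matrices $M_i=A+N_i$ have positive inverses, so both splittings are regular. Moreover $\rho(X)=18$ and $\rho(Y)=18e^\varepsilon$.

**Proposition 5.** *Let $\varepsilon>0$, and suppose that the splittings* (2.7) *pass a test $\mathcal T$ of length $m$.*

i) *If $\mathcal T$ consists of one of the pairs* (2.4), (2.5), *in particular if $\mathcal T=\{(a^m,b^m)\}$, then $m\ge\varepsilon^{-1}\log(7/6)$.*

ii) *If $\mathcal T$ has a chain, then $2\cdot19^m(e^{m\varepsilon}-1)\ge1$. Hence $m\ge(1-o(1))\log(1/\varepsilon)/\log19$ as $\varepsilon\to0$.*

So (2.6) can be exponentially shorter than every valid single inequality with a pure power on one side. By ii), no valid test improves its worst-case order in $\varepsilon$.

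## § 3. Proofs

Since $G(pwq)=p(X,Y)\,G(w)\,q(N_1B,N_2B)$, condition (2.2) gives
$$G(s)\le G(t)\qquad\text{whenever }s\Rightarrow t. \tag{3.1}$$
This uses only $B,N_1,N_2\ge0$.

Call a square matrix *column-positive* if it is nonzero and each of its columns is zero or positive. Examples are the matrices $BN$ with $B>0$ and $0\ne N\ge0$ (cf. [4, Lemma 6]). A column-positive matrix $P$ maps positive vectors to positive vectors, so the class is closed under products. Also $P$ has a positive diagonal entry, so $\rho(P)>0$. A nonnegative eigenvector $x=Px/\rho(P)$ is a nonzero nonnegative combination of the columns of $P$, and is therefore positive.

Our first lemma is a form of the usual Perron vector argument.

**Lemma 6.** *Let $X,Y$ be column-positive and $C>0$. Suppose that $s(X,Y)C\le t(X,Y)C$ whenever $s\Rightarrow t$. If there is a link from $s$ to $t$, then $\rho(s(X,Y))\le\rho(t(X,Y))$. If there is a chain, then $\rho(X)\le\rho(Y)$.*

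*Proof.* Let $\mathbf 1$ be the vector of ones, and let $x>0$ be an eigenvector of $s(X,Y)$ for its spectral radius. For any words $p,q$, the vector $q(X,Y)C\mathbf 1$ lies between two positive multiples of $x$, and $p(X,Y)x>0$. Hence
$$\lim_{j\to\infty}\big(\mathbf 1^T(ps^jq)(X,Y)\,C\mathbf 1\big)^{1/j}=\rho(s(X,Y)),$$
and likewise for $t$. Iterating (2.3) gives $s^jw\Rightarrow wt^j$ for all $j$, or $ws^j\Rightarrow t^jw$ for all $j$. This proves the first assertion. Along a chain it gives $\rho(X)^d\le\rho(Y)^d$. □

We next construct counterexamples. Let $k\ge1$ be arbitrary for now, and let $\varphi$ be a real function on the words of length $k$. A *window* of a word is a block of $k$ consecutive positions. Let $\Phi(w)$ be the sum of $\varphi$ over the contents of all windows of $w$. Then
$$\Phi(fzg)=\Phi(fz)+\Phi(zg)\qquad\text{if }|z|=k-1. \tag{3.2}$$
Call $\varphi$ an *obstruction of range $k$* for $\mathcal T$ if $\varphi(a^k)>\varphi(b^k)$ and
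$$\Phi(puq)\le\Phi(pvq)\qquad\text{for all }(u,v)\in\mathcal T,\ |p|=|q|=k-1. \tag{3.3}$$

Ordinary and max-plus matrices compatible with substitutions are a standard tool in termination proofs [9, 11]. The matrices $D_w$ below are a max-plus analogue of Conway's factor matrix [3].

**Lemma 7.** *If a test $\mathcal T$ has an obstruction of range $k$, then some Stieltjes matrix of order $n=2^{k-1}$ with positive inverse has two regular splittings, with $N_1,N_2>0$, which pass $\mathcal T$ strictly and satisfy $\rho_1>\rho_2$.*

*Proof.* In this proof $p,p',p'',q$ range over the $n$ words of length $k-1$. Define
$$D_w(p,p'):=\min_q\,[\Phi(pwq)-\Phi(p'q)].$$
We claim that
$$D_{ww'}(p,p')=\max_{p''}\,[D_w(p,p'')+D_{w'}(p'',p')]. \tag{3.4}$$
Given $q$, let $\tilde q$ be the prefix of $w'q$ of length $k-1$. By (3.2),
$$\Phi(pww'q)-\Phi(p''w'q)=\Phi(pw\tilde q)-\Phi(p''\tilde q)\ge D_w(p,p'').$$
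Adding $\Phi(p''w'q)-\Phi(p'q)\ge D_{w'}(p'',p')$ and minimizing over $q$ gives "$\ge$" in (3.4). Now let $p''$ be the suffix of $pw$ of length $k-1$. Then (3.2) gives $D_w(p,p'')=\Phi(pw)$ and $D_{ww'}(p,p')=\Phi(pw)+D_{w'}(p'',p')$. This proves (3.4).

For $\lambda>1$, let $E_w$ be the positive matrix with entries $\lambda^{D_w(p,p')}$. For nonempty $w$, each entry of $w(E_a,E_b)$ is a sum of $n^{|w|-1}$ terms. By (3.4), the largest term is the corresponding entry of $E_w$. Thus
$$E_w\le w(E_a,E_b)\le n^{|w|-1}E_w. \tag{3.5}$$
Since $D_{a^j}(p,p')=j\varphi(a^k)+O(1)$ as $j\to\infty$, and similarly for $b$, we obtain
$$\rho(E_a)\ge\lambda^{\varphi(a^k)},\qquad \rho(E_b)\le n\lambda^{\varphi(b^k)}.$$
Put $\gamma:=2n^m$, where $m$ is the length of $\mathcal T$, and fix $\lambda$ so large that $\rho(E_a)>\rho(\gamma E_b)$. For $(u,v)\in\mathcal T$ we have $E_u\le E_v$ by (3.3), and $|v|_b>|u|_b$ by (2.1). So (3.5) gives
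$$u(E_a,\gamma E_b)\le\gamma^{|u|_b}n^{m-1}E_v<\gamma^{|v|_b}E_v\le v(E_a,\gamma E_b).$$

Let $J$ be the matrix of ones. For $0<\delta<1/n$ and $\eta>0$, put
$$A:=I-\delta J,\qquad N_1:=\eta E_a,\qquad N_2:=\eta\gamma E_b.$$
Then $A$ is a Stieltjes matrix, $B>0$, and $B\to I$ as $\delta\to0$. By continuity we can fix $\delta$ so that, for $\eta=1$, we have $\rho(X)>\rho(Y)$ and $G(u)<G(v)$ for all pairs in $\mathcal T$. As $|u|=|v|$, these inequalities then hold for every $\eta>0$.

Choose $\eta$ with $N_1,N_2\le\delta J$. Then $M_i=I-(\delta J-N_i)$, where $\delta J-N_i$ is nonnegative and has row sums less than $1$. Hence $M_i^{-1}\ge0$. □

The next lemma is the central step. It combines linear programming duality with the crossing sequence method of Hennie [8]. For finite-state descriptions of length-preserving substitution systems, see also Ravikumar [14].

**Lemma 8.** *Let $\mathcal T,m,h,k$ be as in Theorem* 2. *If $\mathcal T$ has no obstruction of range $k$, then condition* iv) *of that theorem holds.*

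*Proof. Step 1: a flow.* By assumption, the linear inequalities (3.3) imply $\varphi(b^k)-\varphi(a^k)\ge0$. By Farkas' lemma there are numbers $\mu_e\ge0$, indexed by the quadruples $e=(p,u,v,q)$ in (3.3), such that
$$\varphi(b^k)-\varphi(a^k)=\sum_e\mu_e\,[\Phi(pvq)-\Phi(puq)]\qquad\text{for every }\varphi. \tag{3.6}$$
If $\varphi$ is the indicator of the words beginning with $b$, then $\Phi(pwq)=|pw|_b$. So (3.6) and (2.1) give
$$\sum_e\mu_e\le\sum_e\mu_e(|v|_b-|u|_b)=1. \tag{3.7}$$

Form a directed multigraph on the words of length $k$. For each $e$ and each window, draw an arc of weight $\mu_e$ from the content of that window in $puq$ to its content in $pvq$. Identity (3.6) says that these weights form a flow of value $1$ from $a^k$ to $b^k$. Such a flow is a convex combination of directed paths from $a^k$ to $b^k$, plus a nonnegative combination of cycles.

*Step 2: two cuts with the same crossings.* For a given arc, number the positions so that its window is $\{1,\dots,k\}$. The word $u$ then occupies an interval of at most $m$ integers, which may extend beyond the window. For $0\le x\le k$, say that the arc *crosses* the cut $x$ if this interval contains both $x$ and $x+1$. The *type* of the crossing is the pair $(u,v)$ together with the factorizations $u=u'u''$, $v=v'v''$ made by the cut. There are at most $h(m-1)$ types.

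For fixed $e$ and $x$, at most $m-1$ of the arcs belonging to $e$ cross $x$. By (3.7), the arcs crossing $x$ have total weight at most $m-1$.

Put $K:=k/m$, and consider the $K+1$ cuts $0,m,\dots,Km$. By averaging, some path from $a^k$ to $b^k$ crosses these cuts at most $(K+1)(m-1)$ times in all. Fix such a path. At most $(K+1)(m-1)/m$ of the cuts are crossed $m$ or more times. The number of cuts crossed at most $m-1$ times is therefore at least
$$(K+1)/m>(hm)^{m-1}.$$
There are at most $(1+h(m-1))^{m-1}\le(hm)^{m-1}$ sequences of at most $m-1$ types. Hence two of these cuts, $x<y$, have the same sequence of types along the path.

Put $d:=y-x$. Then $m\le d\le k$, and no arc crosses both cuts. Restrict the path to the positions $x+1,\dots,y$, and omit the arcs whose intervals miss these positions. We obtain words
$$a^d=z_0,\ z_1,\ \dots,\ z_\omega=b^d.$$
Step $\tau$, from $z_{\tau-1}$ to $z_\tau$, is of one of three kinds:

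- an *inner* step, which is a substitution;
- a *left* step, which replaces a prefix $u''$ by $v''$;
- a *right* step, which replaces a suffix $u'$ by $v'$.

There are equally many left and right steps, at most $m-1$ of each, and the $j$-th left step has the same type as the $j$-th right step. Consequently:

(∗) If a word undergoes the $j$-th right step while a word placed immediately to its right undergoes the $j$-th left step, their concatenation undergoes one substitution.

*Step 3: the links.* Let $L(\tau)$ and $R(\tau)$ count the left and right steps among the first $\tau$ steps. Call $\tau$ *balanced* if $L(\tau)=R(\tau)$. Both $0$ and $\omega$ are balanced.

Let $\alpha<\beta$ be consecutive balanced times. If $\beta=\alpha+1$, the step is inner and $z_\alpha\Rightarrow z_\beta$. Otherwise $L-R$ has a constant nonzero sign strictly between $\alpha$ and $\beta$. Suppose first that it is positive. Then step $\alpha+1$ is a left step and step $\beta$ is a right step. Define
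$$\tau_0:=\beta,\qquad \tau_{i+1}:=\min\{\tau\ge\alpha:\ L(\tau)=R(\tau_i)\}.$$
The minimum exists and is at most $\tau_i$, because $L(\alpha)\le R(\tau_i)\le L(\tau_i)$. We have $\alpha<\tau_1<\beta$ and $L(\tau_1)=L(\beta)$. As long as $\alpha<\tau_i<\beta$, we have $L(\tau_{i+1})=R(\tau_i)<L(\tau_i)$. So the sequence decreases strictly until it reaches $\tau_g=\alpha$, and
$$g-1\le L(\beta)-L(\alpha)\le m-1.$$

Write the blocks $z_{\tau_1},\dots,z_{\tau_g}$ side by side. Assign to block $i$ the steps $\tau_i+1,\dots,\tau_{i-1}$, which turn it into $z_{\tau_{i-1}}$. Its right steps have the ordinal numbers $R(\tau_i)+1,\dots,R(\tau_{i-1})$. For $i<g$, the left steps of block $i+1$ have the ordinal numbers $L(\tau_{i+1})+1,\dots,L(\tau_i)$, and these are the same numbers. Block $1$ has no left step, since $L(\tau_1)=L(\tau_0)$. Block $g$ has no right step, since $R(\tau_{g-1})=L(\alpha)=R(\alpha)$.

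All these steps can be scheduled so that each block keeps its own order and matching steps of adjacent blocks are simultaneous. Indeed, suppose that blocks $1,\dots,i$ have been scheduled. This schedule and the list of steps of block $i+1$ contain their matching steps in the same order, so the two lists can be merged.

By (∗), the complete schedule is a sequence of substitutions. With $w:=z_{\tau_1}\cdots z_{\tau_{g-1}}$, it shows that
$$wz_\alpha\Rightarrow z_\beta w,\qquad |w|\le(m-1)d.$$
If $L-R$ is negative between $\alpha$ and $\beta$, the mirror image of the argument gives $z_\alpha w\Rightarrow wz_\beta$, with the same bound.

At most $m-1$ links arise in this way, since each uses a left step. The remaining inner steps can be absorbed: if $s'\Rightarrow s$ and $t\Rightarrow t'$, then a link from $s$ to $t$ is also a link from $s'$ to $t'$. If all steps are inner, one empty link suffices. □

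*Proof of Theorem 2.* Assume iii), and let $B>0$ and $N_2\ne0$. Then $Y$ is column-positive and $\rho(Y)>0$. If $N_1=0$, then $\rho_1<\rho_2$. Otherwise $X$ is column-positive, and (3.1) and Lemma 6 with $C=B$ give i).

If the splittings pass strictly, then $N_2\ne0$, because each $v$ contains $b$. We may again assume $N_1\ne0$. The inequalities (2.2) persist when $N_2$ is replaced by $\theta N_2$ with $\theta<1$ close to $1$. Neither (3.1) nor Lemma 6 requires regularity, so $\rho(X)\le\theta\rho(Y)<\rho(Y)$. Thus iii) also implies ii).

If iv) fails, Lemmas 8 and 7 give the splittings described in the last sentence of the theorem, and these violate both i) and ii). Finally, iv) implies iii). □

*Proof of Theorem 1.* Assume i). Theorem 2 gives a chain. If every $u$ contained $b$, the scalar splittings with $A=1$, $N_1=1$, $N_2=0$ would pass $\mathcal T$, although $\rho_1=\frac12>0=\rho_2$. This proves ii).

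Now assume ii), and let two regular splittings with $B\ge0$ pass $\mathcal T$. We may suppose $\rho(X)>0$. With $T_i:=M_i^{-1}N_i$, Theorem A gives the convergent nonnegative series
$$B=\sum_{j\ge0}T_i^jM_i^{-1},\qquad BN_iB=\sum_{j\ge1}jT_i^jM_i^{-1}.$$
Hence $BN_iB$ vanishes in every position where $B$ does. So $Z:=X+Y$ satisfies $ZB\le\kappa B$ for some $\kappa>0$. Multiplying on the right by $N_1$ and by $N_2$, we obtain
$$ZX\le\kappa X,\qquad ZY\le\kappa Y. \tag{3.8}$$

Permute $Z$ to block triangular form, with diagonal blocks that are irreducible or zero of order one. As $0\le X,Y\le Z$, the matrices $X,Y$ are block triangular for the same partition. Choose corresponding diagonal blocks $X',Y',Z'$ with $\rho(X')=\rho(X)$. Then $Z'$ is nonzero and irreducible.

By (3.8), each nonzero column $x$ of $X'$ or $Y'$ satisfies $Z'x\le\kappa x$. For large $j$ this gives
$$(1+\kappa)^jx\ge(I+Z')^jx>0.$$
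Thus $X'$ and $Z'$ are column-positive, and $Y'$ is column-positive or zero. The nonzero irreducible matrix $Z'$ has no zero column, so $Z'>0$.

Multiply (3.1) on the right by $N_1+N_2$ and take diagonal blocks. This gives
$$s(X',Y')Z'\le t(X',Y')Z'\qquad\text{whenever }s\Rightarrow t.$$
Apply this to a pair $(u,v)\in\mathcal T$ in which $u$ is a power of $a$. The left side is positive and $v$ contains $b$, so $Y'\ne0$. Lemma 6 with $C=Z'$ now yields
$$\rho(X)=\rho(X')\le\rho(Y')\le\rho(Y).\qquad\square$$

*Proof of Corollary 3.* For the scalar splittings $A=1$, $N_1=e^\xi$, $N_2=e^\eta$, the inequality $G(u)\le G(v)$ reads
$$(|u|_a-|v|_a)\,\xi+(|u|_b-|v|_b)\,\eta\le0.$$
It implies $\xi\le\eta$ only if its coefficient vector is a positive multiple of $(1,-1)$, which is (2.1). By Theorems 1 and 2, it remains to find the pairs satisfying (2.1) that have a chain and have $u=a^m$ or $v=b^m$. The pairs (2.4) and (2.5) have chains, with the single links $a^i$ and $b^i$, respectively.

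Let $u=a^m$, and suppose that $(u,v)$ is not in (2.4). We exhibit an obstruction, which excludes a chain by Lemma 7 and Theorem 2. Note that every window in (3.3) meets the middle word $u$ or $v$.

Suppose first that the letters $b$ of $v$ are consecutive. Then $v$ begins and ends with $a$. Take range $m$, with $\varphi(b^m)=-1$ and $\varphi=0$ elsewhere. Every window contains the first or the last letter of the middle word, so both sides of (3.3) vanish. Thus $\varphi$ is an obstruction.

Otherwise $v$ contains a factor $z=ba^lb$ with $1\le l\le m-2$. Take range $l+2$. Let $\varphi$ be $m$ times the indicator of $z$, plus the indicator of the words beginning with $a$. No window meeting the middle word $a^m$ has content $z$. Therefore
$$\Phi(pvq)-\Phi(puq)\ge m-|v|_b\ge0,$$
while $\varphi(a^{l+2})=1>0=\varphi(b^{l+2})$. Again $\varphi$ is an obstruction.

Finally, let a bar denote the interchange of $a$ and $b$. Then $s\Rightarrow t$ for $\{(u,v)\}$ if and only if $\bar t\Rightarrow\bar s$ for $\{(\bar v,\bar u)\}$. So a chain $s_0,\dots,s_r$ for the first test gives a chain $\bar s_r,\dots,\bar s_0$ for the second. This reduces the case $v=b^m$ to the case just treated, and gives (2.5). □

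*Proof of Theorem 4.* The pair $(a^{j+1}b^j,a^jb^{j+1})$ has the link $a^jb^j$ from $a$ to $b$. So (2.6) implies $\rho_1<\rho_2$ by Theorem 2, and in particular $N_2\ne0$. Now $X$ has no zero row and $N_2B$ has no zero column. Multiplying (2.6) by $X$ on the left and by $N_2B$ on the right therefore gives (2.6) for $j+1$.

For nonzero nonnegative vectors with a common support, Hilbert's projective distance is
$$H(x,y):=\log\max_{i,l}\frac{x_iy_l}{y_ix_l},$$
where the indices run over that support. It does not increase under a nonnegative matrix which does not annihilate the two vectors. By Birkhoff's theorem [2], $H(Bx,By)\le\sigma H(x,y)$ for such vectors. Also $H(Bx,By)\le\Delta$ for all nonzero $x,y\ge0$.

Suppose that $\rho(Y)=e^\varepsilon\rho(X)$ with $\varepsilon>0$. Let $P$ be $X$ or $Y$, let $x>0$ be an eigenvector for $\rho(P)$, and let $f$ be a column of $B$. Both $f$ and $x$ are images of nonnegative vectors under $B$. Hence $H(P^jf,x)\le\delta:=\Delta\sigma^j$, that is, $cx\le P^jf\le e^\delta cx$ for some $c>0$. Applying $P$ to these inequalities and comparing, for each column $f$, gives
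$$e^{-\delta}\rho(P)P^jB\le P^{j+1}B\le e^{\delta}\rho(P)P^jB.$$
Multiply the upper bound for $P=X$ on the right by $(N_2B)^j$, and the lower bound for $P=Y$ on the left by $X^j$. Since $X^jY^jB>0$, we obtain, for $2\delta<\varepsilon$,
$$X^{j+1}Y^jB\le e^\delta\rho(X)X^jY^jB<e^{-\delta}\rho(Y)X^jY^jB\le X^jY^{j+1}B.\qquad\square$$

*Proof of Proposition 5.* Here
$$B=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad X=6B,\qquad Y=e^\varepsilon Y_0,\qquad Y_0=\begin{bmatrix}16&3\\8&6\end{bmatrix}.$$
The matrix $X$ has eigenvectors $\mathbf 1$ and $(1,-1)^T$, for the eigenvalues $18$ and $6$. The matrix $Y_0$ has eigenvectors $x=(3,2)^T$ and $(1,-4)^T$, for $18$ and $4$.

i) Since $B,N_1,N_2$ are symmetric, reversing $w$ transposes $G(w)$. So it suffices to treat the first pair in each of (2.4) and (2.5).

If $X^{i+j}B\le X^iY^jB$, multiply on the left by $\mathbf 1^T$ and transpose. As $Y^jB$ is symmetric, this gives $18^j\mathbf 1\le Y^j\mathbf 1$. The second component yields
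$$1\le e^{j\varepsilon}\left(\tfrac57+\tfrac27\left(\tfrac29\right)^j\right)\le\tfrac79e^{j\varepsilon}.$$
If $X^jY^iB\le Y^{i+j}B$, multiply on the right by $Ax>0$. This gives $X^jx\le18^je^{j\varepsilon}x$, and the second component yields
$$\tfrac73\le\tfrac52-\tfrac12\,3^{-j}\le2e^{j\varepsilon}.$$
In both cases $m\varepsilon\ge j\varepsilon\ge\log(7/6)$.

ii) Put $G_0(w):=w(X,Y_0)B$. Its entries are integers not exceeding $2\cdot19^{|w|}$. For each pair in $\mathcal T$ we have $G_0(u)\le e^{m\varepsilon}G_0(v)$. Suppose that $2\cdot19^m(e^{m\varepsilon}-1)<1$. Then integrality gives $G_0(u)\le G_0(v)$, so the splittings with $\varepsilon=0$ also pass $\mathcal T$.

By Lemma 6, the numbers $\rho(s_i(X,Y_0))$ are nondecreasing along the chain. The first and last equal $18^d$, so all are equal. Choose a link $w$ of the chain, from $s$ to $t$, with $|s|_a\ne|t|_a$. Let $P,Q,W$ be the products of $X,Y_0$ belonging to $s,t,w$.

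If $sw\Rightarrow wt$, then $F:=(WQ-PW)B\ge0$ by (3.1). Let $f>0$ be a left Perron vector of $P$, and $g>0$ a right Perron vector of $Q$. The matrix $AQ$ is a product of positive matrices and a diagonal matrix $N_i$ with positive diagonal. Hence $Ag=AQg/\rho(Q)>0$. Since
$$f^TFAg=(\rho(Q)-\rho(P))\,f^TWg=0,$$
we get $F=0$, that is, $WQ=PW$. If instead $ws\Rightarrow tw$, the same argument with a left Perron vector of $Q$ and a right Perron vector of $P$ gives $QW=WP$.

As $W$ is nonsingular, $\det P=\det Q$ in either case. This is impossible, because $\det X=108$, $\det Y_0=72$, $|s|=|t|$ and $|s|_a\ne|t|_a$. The first assertion of ii) follows.

For the second we may assume $m\le\log(1/\varepsilon)$. For small $\varepsilon$ we then have $e^{m\varepsilon}-1\le2\varepsilon\log(1/\varepsilon)$. Hence $19^m\ge1/(4\varepsilon\log(1/\varepsilon))$, and taking logarithms finishes the proof. □
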